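# Delayed Least Squares Estimates from Averaging of Divergent Stochastic Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging the iterates of a stable stochastic approximation scheme reproduces the least squares estimate. We ask what averaging can do when the scheme diverges exponentially. We treat linear recursions with constant step size and additive white noise, in exact arithmetic, with eigenvalues in a known compact set. The answer is governed by a number $\eta$, the normal derivative of a Green function. If $0<\eta<1$, a signed average of $N$ iterates reproduces the least squares estimate based on the first $\eta'N$ observations, for any $\eta'<\eta$. This is best possible. Over normal matrices of unrestricted dimension, the minimax error of estimators that see only the iterates is asymptotically that of a Kalman filter switched off at time $\eta N$. A constant parameter is thus estimated with efficiency $\eta$, while the error in tracking a random walk grows linearly. For a gradient scheme with curvatures in $[\ell,L]$ and step size $2/L<\mu\le 2/\ell$, we find $\eta=2\sqrt{\mu L-1}/(\mu L)$ and give explicit weights.

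## 1 Introduction

A second round of averaging is normally applied to an algorithm that already works, in order to improve its accuracy. Consider the following linear set-up in $\mathbb R^d$:

$$b(t)=A\theta(t)+e(t),\qquad \theta(t)=\theta(t-1)+w(t) \tag{1}$$

The first round is the recursion

$$x(t)=(I-\mu A)x(t-1)+\mu b(t),\qquad x(0)=0 \tag{2}$$

with a fixed step size $\mu>0$. For symmetric $A$ this is the gradient method for a quadratic criterion, with noise $e(t)$ in the gradients. The second round sees only the iterates, and forms

$$\hat\theta(N)=\sum_{t=0}^N c_t\,x(t),\qquad \sum_{t=0}^N c_t=1 \tag{3}$$

Its purpose is to imitate a weighted least squares estimate

$$\hat\theta_{\rm ls}=A^{-1}\sum_{t=1}^N\beta_t\, b(t),\qquad \beta_t\ge 0,\quad \sum_{t=1}^N\beta_t=1 \tag{4}$$

without access to $A$ or $b(t)$.

The optimality of equal weights for a constant parameter goes back to Ruppert [10] and Polyak and Juditsky [8]. Ljung [4] showed that exponential weights lead to least squares with a forgetting factor. His argument rests on an algebraic lemma about (2), which he notes is valid for any invertible $A$. Stability is needed to make the remainder small, since the remainder contains $x(N)$.

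This raises a question. *If the first round diverges, can some other second round still deliver least squares?* Equivalently, how well can the equilibrium of an unstable system be located from a single runaway trajectory?

The averaging theory we know of avoids this case. Constant step analyses such as [2] stay below the stability limit. Mou et al. [5] reach the critical case of imaginary eigenvalues, with a step of order $N^{-1/2}$ that prevents exponential growth. Wang and Bertsekas [14] obtain stability by changing the iteration. Scieur, d'Aspremont and Bach [11] extrapolate noisy iterates of a contraction. Without noise, it is classical that semi-iterative methods can sum a divergent recursion, at a rate given by the value of a Green function [3].

We show that for a divergent recursion with additive noise, the second round gives *least squares with a delay proportional to $N$*. With $\eta$ as defined in Section 2, the results are as follows.

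1. For positive definite $A$ and too long a step, explicit weights give the least squares estimate at time $\eta N$ (Theorem 1).
2. For general $A$ and $\eta'<\eta$, any estimate (4) can be reproduced if its weights have total variation $O(1/N)$ and vanish after time $\eta'N$ (Theorem 2).
3. For $0<\eta<1$, no function of the iterates does better in the worst case over normal matrices of unrestricted dimension. We determine the minimax error, including its constant, with and without drift (Theorem 3).

Throughout, $A$ is real and its eigenvalues lie in a known compact set $\Lambda\subset\mathbb C\setminus\{0\}$ that is symmetric about the real axis. We put $\ell=\min_{\Lambda}|\lambda|$. The sequences $\{e(t)\}$ and $\{w(t)\}$ are i.i.d. with zero mean, independent of each other and of $\theta(0)$, and

$$E|\theta(0)|^2\le 1,\qquad E|e(t)|^2\le 1,\qquad E|w(t)|^2\le\gamma^2 \tag{5}$$

The weights $c_t$ are real numbers of either sign, and may depend on $N$. The letter $C$ denotes constants that do not depend on $N$ or $\gamma$.

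## 2 The Usable Fraction of the Data

Write $z_\lambda=1-\mu\lambda$, and let

$$Z=\{z_\lambda:\lambda\in\Lambda\},\qquad K=Z\cup\{|z|\le1\}$$

Let $\Omega$ be the unbounded component of the complement of $K$. Let $g$ be its Green function with pole at infinity, extended by zero (see [9] for the potential theory used here). Then $0\le g(z)\le\log|z|$ for $|z|\ge 1$. Since $1\notin Z$, the function $g$ can be reflected harmonically across the unit circle near $z=1$. Hence the limit

$$\eta=\lim_{z\to1,\ |z|>1}\frac{g(z)}{\log|z|}\in[0,1] \tag{6}$$

exists. By Hopf's lemma, $\eta>0$ exactly when the real points just to the right of $1$ belong to $\Omega$. This always holds for real $\Lambda$. Likewise, $\eta<1$ exactly when $Z\cap\{|z|>1\}$ has positive capacity, for instance when it contains an interval.

**Too long a step.** Let $\Lambda=[\ell,L]$ and $\mu\ell\le2<\mu L$. Then $K$ is the unit disc together with the segment $[1-\mu L,-1]$, and

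$$\eta=\frac{2\sqrt{\mu L-1}}{\mu L} \tag{7}$$

Indeed, with this value, $z\mapsto 1+\eta^2(z-1)^2/(2z)$ maps $\Omega$ conformally onto the complement of $[-1,1]$. For $r>1$ we get $g(r)=\operatorname{arcosh}\big(1+\eta^2(r-1)^2/(2r)\big)$, which behaves as $\eta(r-1)$ near $1$. For $\mu L=2.5$, $4$ and $10$, the values are about $0.98$, $0.87$ and $0.60$. In the last case the iterates may grow by a factor of nine at every step.

The following interpretation is not used in the proofs. Let $\sigma$ be the equilibrium measure of $K$. Outside the unit disc, $\log|z|-g(z)$ is the Green potential of $\sigma$, and differentiation at $1$ gives

$$1-\eta=\int_{|z|>1}\frac{|z|^2-1}{|z-1|^2}\,d\sigma(z)$$

The integrand is the familiar tracking cost of a non-minimum phase zero at $z$, see [12]. The second round must suppress the unstable modes by such zeros, and their number is proportional to $N$.

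## 3 An Algebraic Relationship

Associate with (3) the polynomial $F(z)=\sum_{t=0}^Nc_tz^t$, so that $F(1)=1$. Solving (2) and changing the order of summation gives

$$\hat\theta(N)=\sum_{k=1}^Nh_k(A)b(k),\qquad h_k(\lambda)=\mu\sum_{t=k}^Nc_tz_\lambda^{t-k}$$

A geometric sum yields the generating function

$$H_\lambda(z)=\sum_{k=1}^Nh_k(\lambda)z^{k-1}=\mu\,\frac{F(z)-F(z_\lambda)}{z-z_\lambda} \tag{8}$$

Since $\mu\lambda=1-z_\lambda$, this can also be written

$$\lambda H_\lambda(z)-F(z)=\frac{(1-z)F(z)-(1-z_\lambda)F(z_\lambda)}{z-z_\lambda} \tag{9}$$

Introduce the tail sums $u_j(\lambda)=\lambda\sum_{k\ge j}h_k(\lambda)$, with $u_{N+1}=0$. Taking $z=1$ in (8) shows that $u_1(\lambda)=1-F(z_\lambda)$. Inserting (1), we arrive at the following lemma.

**Lemma 1.** For any $A$ and any weights (3),

$$\hat\theta(N)-\theta(N)=-F(I-\mu A)\theta(0)+\sum_{k=1}^Nh_k(A)e(k)-\sum_{j=1}^N\big(I-u_j(A)\big)w(j) \tag{10}$$

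where the $h_k$ obey (8) and (9).

Identity (9) plays the role of Lemma 1 in [4]. It shows that $h_k(A)$ is close to a scalar multiple of $A^{-1}$ if $(1-z)F(z)$ is small on the unit circle and around $Z$. In the stable case, the first condition gives the second by the maximum principle. In the divergent case, part of the degree of $F$ must be spent on it.

## 4 Connections to Delayed Least Squares

We begin with the gradient method, where the weights can be written down. With $\eta$ from (7), solve the discrete wave equation

$$\psi_{n+1}(t)-2\psi_n(t)+\psi_{n-1}(t)=\eta^2\big(\psi_n(t+1)-2\psi_n(t)+\psi_n(t-1)\big),\qquad t\in\mathbb Z$$

where $\psi_0$ is the unit pulse at $t=0$ and $\psi_{-1}=-\psi_0$. Put

$$c_0=\frac{\psi_N(0)}{2N+1},\qquad c_t=\frac{2\psi_N(t)}{2N+1},\quad 1\le t\le N \tag{11}$$

**Theorem 1:** Let $A$ be symmetric with eigenvalues in $[\ell,L]$, $\ell>0$. Let $\mu L>2$, and let the parameter be constant ($\gamma=0$). Let $\hat\theta(N)$ be given by (2), (3) and (11), and put $M=\lceil\eta N\rceil$ with $\eta$ from (7). Then

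$$E\Big|\hat\theta(N)-A^{-1}\frac1M\sum_{t=1}^Mb(t)\Big|^2\le CN^{-3/2} \tag{12}$$

where $C$ depends only on $\mu$, $\ell$ and $L$.

**Remark 1:** If $e(t)$ has covariance $R$, then $N$ times the mean square error matrix tends to $\eta^{-1}A^{-1}RA^{-1}$. This is the Polyak–Ruppert covariance divided by $\eta$.

**Remark 2:** At the stability limit $\mu L=2$, the weights $c_1,\dots,c_N$ in (11) are equal. Beyond the limit, the wave travels with speed $\eta<1$, and its front only reaches $t=\eta N$.

**Proof:** Let

$$S(v)=\frac{\sin((2N+1)\arcsin v)}{(2N+1)v}$$

This is an even polynomial of degree $2N$, with $S(0)=1$ and $|S(v)|\le\min(1,1/(N|v|))$ on $[-1,1]$. Define the Laurent polynomial $G$ by

$$G(z)=S(v),\qquad v^2=-\eta^2\frac{(z-1)^2}{4z}=\eta^2\Big(1-\frac{(z+1)^2}{4z}\Big) \tag{13}$$

The three-term recursion for $\sin((2n+1)\arcsin v)$ is the wave equation above. Hence $(2N+1)G(z)=\sum_t\psi_N(t)z^t$, and

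$$F(z)+F(1/z)=2G(z) \tag{14}$$

In particular $F(1)=1$. For $z=e^{i\omega}$, $|\omega|\le\pi$, we may take $v=\eta|\sin(\omega/2)|$. For $z\in[1-\mu L,-1]$, (7) gives $v\in[\eta,1]$. Therefore

$$|G(e^{i\omega})|\le\frac{C}{1+N|\omega|},\qquad |G(z)|\le\frac CN\ \text{ on }[1-\mu L,-1] \tag{15}$$

All bounds below are uniform in $\lambda\in[\ell,L]$.

*The initial condition.* By (14), $\operatorname{Re}F=G$ on the unit circle. For real $z$ with $-1<z\le\max(0,1-\mu\ell)$, the value $F(z)$ is thus the Poisson integral of $G$. The Poisson kernel is uniformly bounded for $|\omega|\le\pi/2$, and $G=O(1/N)$ on the rest of the circle. So (15) gives $F(z)=O(N^{-1}\log N)$. By (14) and (15), the same holds on $[1-\mu L,-1]$. The first term of (10) therefore has mean square $O(N^{-2}\log^2N)$.

*The noise.* Let $P_+$ be the orthogonal projection onto nonnegative powers of $z$ in $L^2$ of the circle. Put $z_*=\min(z_\lambda,-1)$. We claim that

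$$H_\lambda=2\mu P_+\Big[\frac{G(z)-G(z_*)}{z-z_\lambda}\Big]$$

For $z_\lambda\le-1$, this follows from (8) and (14), because $(F(1/z)-F(1/z_\lambda))/(z-z_\lambda)$ contains only negative powers. For $|z_\lambda|<1$, it follows because $1/(z-z_\lambda)$ and $F(1/z)/(z-z_\lambda)$ contain only negative powers.

The corresponding generating function for the least squares estimate is $2P_+D/\lambda$, where

$$D(z)=\frac1{2M}\sum_{t=-M}^{M-1}z^t=e^{-i\omega/2}\frac{\sin M\omega}{2M\sin(\omega/2)}$$

After diagonalizing $A$, Parseval's relation reduces (12) to

$$\int_{-\pi}^{\pi}\Big|\mu\frac{G(z)-G(z_*)}{z-z_\lambda}-\frac{D(z)}\lambda\Big|^2d\omega\le CN^{-3/2} \tag{16}$$

For $|\omega|\le\pi/2$ we have $|z-z_\lambda|\ge\min(1,\mu\ell)$, so $\mu/(z-z_\lambda)=1/\lambda+O(|\omega|)$. By (15), the expression inside the modulus is $(G-D)/\lambda+O(1/N)$. Moreover,

$$(2N+1)\arcsin(\eta\sin(\omega/2))=M\omega+O(|\omega|+N|\omega|^3)$$

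which gives

$$|G-D|\le \frac CN+C\min\Big(\omega^2,\frac1{N|\omega|}\Big)$$

This part of the integral is $O(N^{-5/3})$.

For $|\omega|\ge\pi/2$ we have $D=O(1/N)$. Put $\delta=|z+1|+|z_*+1|$, and note that $\delta\le3|z-z_\lambda|$. By (13), the values of $v$ at $z$ and at $z_*$ are both $\eta+O(\delta^2)$. Since $0<\eta<1$, the derivative $S'$ is bounded on a real neighborhood of $\eta$, uniformly in $N$. Together with (15), this gives $|G(z)-G(z_*)|\le C\min(\delta^2,1/N)$. The quotient in (16) is thus at most

$$C\min\Big(\delta,\frac1{N\delta}\Big)\le C\min\Big(N^{-1/2},\frac1{N|z+1|}\Big)$$

Its square has integral $O(N^{-3/2})$. This proves (16). ∎

### General Spectra

We now allow any $\Lambda$, matrices that need not be normal, and drift.

**Theorem 2:** Let $0<\eta'<\eta$ and $V<\infty$. Suppose that the weights in (4) vanish for $t>\eta'N$ and that, extended by zero, they satisfy $\sum_t|\beta_t-\beta_{t-1}|\le V/N$. Then there are weights (3), depending only on $\mu$, $\Lambda$, $\eta'$ and $\{\beta_t\}$, such that for every $A$ with eigenvalues in $\Lambda$,

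$$E|\hat\theta(N)-\hat\theta_{\rm ls}|^2\le CN^{-1/3}\Big(\frac1N+\gamma^2N\Big) \tag{17}$$

The constant may depend on $A$. It is uniform over normal matrices of all dimensions.

**Remark 3:** The theorem covers least squares at time $\lfloor\eta'N\rfloor$, with equal weights or with a forgetting factor $1-\rho/N$ for fixed $\rho$.

The weights will be built from the powers of a single polynomial. The next lemma is closely related to the sharpened lemniscate theorem of Nagy and Totik [6], and using powers of such polynomials is an idea from the study of Christoffel functions [13]. We give a direct proof of the form we need.

**Lemma 2.** Let $0<\eta'<\eta$. There is a real polynomial $f$ with $f(1)=1$ and $f'(1)\ge\eta'\deg f$, such that $|f|<1$ on $Z$ and at every point of the unit circle other than $1$.

**Proof:** Replace $Z$ by a small closed neighborhood of itself. This makes $g$ continuous. As the neighborhood shrinks, the Green functions increase to the original one, and after reflection their derivatives at $1$ converge. We may therefore assume that $g$ is continuous and that still $\eta>\eta'$.

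First take $a>0$ so small that the disc $|z-1-a|\le a$ meets $K$ only at $1$. The function $a/(1+a-z)$ has modulus less than one on $K\setminus\{1\}$. Along the circle, its modulus has a nondegenerate maximum at $1$. Its pole lies in $\Omega$, so by Runge's theorem it is a uniform limit of polynomials on a neighborhood of $K$. Symmetrizing and normalizing a close approximant gives a real polynomial $f_0$ and a number $\kappa>0$ with

$$f_0(1)=1,\quad f_0'(1)>0,\quad |f_0|\le e^{-\kappa}\text{ on }Z,\quad |f_0(e^{i\omega})|\le e^{-\kappa\omega^2}\ \ (|\omega|\le\pi)$$

Near $\omega=0$, the last bound uses convergence of second derivatives and the evenness of $|f_0(e^{i\omega})|$.

Next we show that for each $\varepsilon>0$ there is a real polynomial $f_1$, of some degree $m$, with

$$f_1(1)=1,\quad f_1'(1)\ge m(\eta-\varepsilon),\quad |f_1|\le e^{m\varepsilon}\text{ on }Z,\quad|f_1(e^{i\omega})|\le e^{m\varepsilon\omega^2} \tag{18}$$

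Fix a short arc $T$ of the circle centered at $1$. For $r>1$, put $g_r(z)=g(rz)-g(r)$. As $r\downarrow1$, this function tends to zero uniformly on $K$, and in $C^2$ along $T$. Its radial derivative at $1$ tends to $\eta$.

Fix $r$ close to $1$. Up to a constant, $g(z)=\int\log|z-\zeta|\,d\sigma(\zeta)$. Choose points $\zeta_1,\dots,\zeta_m\in K$, in conjugate pairs, whose empirical distributions tend to $\sigma$ as $m\to\infty$. Let

$$f_1(z)=\prod_{i=1}^m\frac{rz-\zeta_i}{r-\zeta_i}$$

Since $rT$ is disjoint from $K$, the function $m^{-1}\log|f_1|$ tends to $g_r$ near $T$, with all derivatives. Upper semicontinuity of the logarithmic kernel gives

$$\limsup_{m\to\infty}\ \max_K\ m^{-1}\log|f_1|\le\max_Kg_r$$

Also, $\log|f_1(e^{i\omega})|$ is even and vanishes at $\omega=0$. Using the second derivative bound on $T$ and the uniform bound elsewhere, we obtain (18).

Finally, fix an integer $q$ with $q\eta/(q+\deg f_0)>\eta'$. For small enough $\varepsilon$, the polynomial $f=f_1^qf_0^m$ has the required properties. ∎

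**Proof of Theorem 2:** Take $f$ from Lemma 2, and let $p=f'(1)$. Let $\beta(s)=\beta_t$ for $t-1\le s<t$, and define

$$F(z)=\int\beta(s)f(z)^{\lfloor s/p\rfloor}ds,\qquad B(z)=\int\beta(s)z^{\lfloor s\rfloor}ds=\sum_t\beta_tz^{t-1}$$

Then $F$ is a real polynomial with $F(1)=1$ and $\deg F\le\eta'N\deg f/p\le N$. Its coefficients are our weights.

Let $\mathcal N$ be a bounded open neighborhood of $Z$ with $\sup_{\mathcal N}|f|<1$. Writing $F=\sum_ja_jf^j$, we have

$$\sum_j|a_j-a_{j-1}|\le\int|\beta(s)-\beta(s-p)|\,ds\le pV/N$$

So $|(1-f)F|\le pV/N$ wherever $|f|\le1$. The ratio $(1-z)/(1-f(z))$ is bounded on the circle and on $\mathcal N$. Hence

$$|(1-z)F(z)|\le C/N\quad\text{on the unit circle and on }\mathcal N \tag{19}$$

Let $z_\lambda$ range over a fixed compact neighborhood of $Z$ inside $\mathcal N$. Then (9) and (19) give $\lambda H_\lambda=F+O(1/N)$ on the circle. This is immediate when $z$ is far from $z_\lambda$, and follows from Cauchy's estimate when it is near.

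On the circle, $f(e^{i\omega})=e^{ip\omega}+O(\omega^2)$ and $|f|\le1$. Thus $|f^j-e^{ijp\omega}|\le Cj\omega^2$. Since also $|(1-z)B|\le V/N$, we get

$$|F-B|\le C\min\Big(|\omega|+N\omega^2,\frac1{N|\omega|}\Big)$$

Splitting the integral at $|\omega|=N^{-2/3}$ and using Parseval's relation gives

$$\sum_t|\lambda h_t(\lambda)-\beta_t|^2\le CN^{-4/3},\qquad |F(z_\lambda)|\le C/N$$

uniformly on a neighborhood of $\Lambda$.

Put $\Delta_t=Ah_t(A)-\beta_tI$. Cauchy's formula on a fixed contour around $\Lambda$, with the Cauchy–Schwarz inequality, gives

$$\sum_t\|\Delta_t\|^2\le CN^{-4/3},\qquad\|F(I-\mu A)\|\le C/N$$

For normal $A$, the resolvent on the contour is uniformly bounded, and $\|A^{-1}\|\le1/\ell$. Now

$$\hat\theta(N)-\hat\theta_{\rm ls}=-F(I-\mu A)\theta(0)+\sum_t\Delta_tA^{-1}e(t)+\sum_j\Big(\sum_{t\ge j}\Delta_t\Big)w(j)$$

The terms are uncorrelated, and $\|\sum_{t\ge j}\Delta_t\|^2\le CN^{-1/3}$. This proves (17). ∎

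## 5 Optimal Accuracy and Tracking

We shall now show that the delay cannot be avoided. The key is that the response $u_j$ to the increment $w(j)$ must average to zero after time $\eta N$, unless $F$ is exponentially large on $K$. Let $\Phi$ be the standard normal distribution function.

**Lemma 3.** Let $s>\eta$ and $\lambda\in\Lambda$, and put $\chi_j=\Phi((j-1-sN)/\sqrt N)$. There are $C,\kappa>0$ such that, for every $N$ and all weights (3),

$$\Big|\sum_{j=1}^Nu_j(\lambda)\chi_j\Big|\le Ce^{-\kappa N}\max_K|F|$$

**Proof:** The generating function of the $u_j$ is

$$U(z)=\sum_{j=1}^Nu_j(\lambda)z^{j-1}=\lambda\,\frac{zH_\lambda(z)-H_\lambda(1)}{z-1}$$

Take $s'\in(\eta,s)$. By (6), there is $\delta>0$ such that $g(e^{a+iy})\le s'a$ for $0<a\le\delta$ and $|y|\le\delta$. Fix $a>0$ with

$$a<\min(\delta,s-s'),\qquad a+a^2/2<\delta^2/4,\qquad e^a\ne|z_\lambda|$$

Bernstein's lemma [9] states that $|F(z)|\le e^{Ng(z)}\max_K|F|$ for polynomials of degree at most $N$. By (8), it follows that $|U(z)|\le Ce^{Ng(z)}\max_K|F|$ on $|z|=e^a$.

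The two-sided Laplace transform of $x\mapsto\Phi(x/\sqrt N)$ is $e^{N\xi^2/2}/\xi$ for $\operatorname{Re}\xi>0$. Inversion gives

$$\sum_ju_j\chi_j=\frac1{2\pi i}\int_{a-i\infty}^{a+i\infty}U(e^\xi)\,e^{N(\xi^2/2-s\xi)}\,\frac{d\xi}\xi$$

At $\xi=a+iy$, the integrand is bounded by $C\max_K|F|$ times

$$\exp\Big(N\big(g(e^\xi)-sa+a^2/2-y^2/2\big)\Big)$$

For $|y|\le\delta$, this factor is at most $e^{-Na(s-s')/2}$. For $|y|>\delta$, it is at most $e^{-Ny^2/4}$, because $g(e^\xi)\le a$. Integration completes the proof. ∎

Define the minimax error

$$r_N(\gamma)=\inf_{\hat\theta}\ \sup\ E|\hat\theta-\theta(N)|^2$$

The infimum is over all measurable functions of $x(1),\dots,x(N)$, which may depend on $\mu$, $\Lambda$, $\gamma$ and $d$. The supremum is over all dimensions $d$, all normal $A$ with eigenvalues in $\Lambda$, and all distributions subject to (5).

**Theorem 3:** Assume that $0<\eta<1$. Then $r_N(\gamma)/P_N(\gamma)\to1$ as $N\to\infty$, uniformly in $0\le\gamma\le1$, where

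$$P_N(\gamma)=\frac\gamma\ell\coth(\gamma\ell\eta N)+(1-\eta)N\gamma^2,\qquad P_N(0)=\frac1{\ell^2\eta N} \tag{20}$$

The upper bound is attained by estimates of the form (3).

**Remark 4:** The first term in (20) solves the Riccati equation $\dot P=\gamma^2-\ell^2P^2$, $P(0)=\infty$, at time $\eta N$. The second is the drift accumulated after that time. So $P_N$ is asymptotically the error of a Kalman filter that knows $A$ and observes $b(t)$ in the least informative direction, but is switched off at time $\eta N$.

**Remark 5:** The lower bound uses only dimension $O(N^2)$, and it holds even if the estimator is told the eigenvalues. For estimates (3) with deterministic weights, Step 2 below gives it already in dimension two, with an unknown eigenvalue. We make no claim about nonlinear estimators in a fixed dimension.

**Proof:** It suffices to treat sequences of pairs $(N,\gamma)$ along which $N\gamma\to\Gamma\in[0,\infty]$. If $\Gamma=\infty$, then $P_N\sim(1-\eta)N\gamma^2$. If $\Gamma<\infty$, consider

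$$\mathcal I(u)=\int_0^1\big(\ell^{-2}|u'|^2+\Gamma^2|1-u|^2\big)\,ds,\qquad u(0)=1,\quad u=0\text{ on }[s_0,1] \tag{21}$$

On $[0,s_0]$ the minimizer is $1-\sinh(\Gamma\ell s)/\sinh(\Gamma\ell s_0)$, interpreted as $1-s/s_0$ for $\Gamma=0$. The minimum is

$$\frac\Gamma\ell\coth(\Gamma\ell s_0)+(1-s_0)\Gamma^2$$

For $s_0=\eta$ this equals $\lim NP_N$.

*Upper bound.* If $\Gamma<\infty$, let $u$ be the minimizer for $s_0=\eta-\varepsilon$. If $\Gamma=\infty$, let $u$ fall linearly from $1$ to $0$ on $[\eta-2\varepsilon,\eta-\varepsilon]$, and be constant on either side. Put $\beta_t=u((t-1)/N)-u(t/N)$. Then

$$E|\hat\theta_{\rm ls}-\theta(N)|^2\le\ell^{-2}\sum_t\beta_t^2+\gamma^2\sum_{j=1}^N\big(1-u((j-1)/N)\big)^2$$

In the first case the right side is $(\mathcal I(u)+o(1))/N$. In the second it is at most $(1-\eta+2\varepsilon+o(1))N\gamma^2$. Theorem 2 applies with $\eta'=\eta-\varepsilon/2$, and the right side of (17) is $o(P_N)$. Letting $\varepsilon\to0$ gives $\limsup r_N/P_N\le1$.

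*Lower bound, Step 1: reduction to scalar weights.* For weights $c$, put

$$J(\lambda,c)=|F(z_\lambda)|^2+\sum_{k=1}^N|h_k(\lambda)|^2+\gamma^2\sum_{j=1}^N|1-u_j(\lambda)|^2$$

Choose $\lambda_0\in\Lambda$ with $|\lambda_0|=\ell$. The set $\Lambda$ is infinite, since $\eta<1$. Choose $\lambda_1,\dots,\lambda_{N+1}\in\Lambda$ to maximize the modulus of their Vandermonde determinant. The Lagrange polynomials for these points are then bounded by one on $\Lambda$, so

$$\max_Z|F|\le\sum_{i=1}^{N+1}|F(z_{\lambda_i})| \tag{22}$$

We claim that $r_N\ge(1-o(1))\rho_N$, where

$$\rho_N=\inf_c\Big[J(\lambda_0,c)+N^{-3}\sum_{i=1}^{N+1}J(\lambda_i,c)\Big] \tag{23}$$

Build a system from independent groups $i=0,\dots,N+1$. Group $i$ consists of $n_i$ independent copies of a two-dimensional system in which $A$ is multiplication by $\lambda_i$ on $\mathbb C=\mathbb R^2$. Within that group, let $\theta(0)$, $e(t)$ and $w(t)$ be centered isotropic Gaussian vectors, with total variances $\nu_i$, $\nu_i$ and $\nu_i\gamma^2$. Take

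$$n_0=N^2,\quad\nu_0=1-\frac1N;\qquad n_i=16(N+1),\quad\nu_i=\frac1{N(N+1)}\quad(i\ge1)$$

Then (5) holds. By Lemma 1, group $i$ contributes $\nu_iJ(\lambda_i,c)$ to the mean square error of (3).

Fix a group and one of the two coordinates. Over the $n_i$ copies, the rows $(x(1),\dots,x(N),\theta(N))$ are i.i.d. centered Gaussian vectors. They form a matrix $W\Sigma^{1/2}$, with $W$ standard Gaussian of size $n_i\times(N+1)$. By [1, Theorem II.13], the smallest singular value of $W$ is at least $\sqrt{n_i}-2\sqrt{N+1}$, except with probability at most $e^{-(N+1)/2}$. A union bound shows that, with probability tending to one, simultaneously for all $c$,

$$\Big|\sum_tc_tx(t)-\theta(N)\Big|^2\ge(1-o(1))J(\lambda_0,c)+\frac14\sum_{i\ge1}\nu_iJ(\lambda_i,c)\ge(1-o(1))\rho_N \tag{24}$$

Since $x(0)=0$, the normalization in (3) does not restrict $c_1,\dots,c_N$. So (24) bounds the squared distance from $\theta(N)$ to the span of $X=(x(1),\dots,x(N))$.

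Now rotate the whole system by a Haar distributed orthogonal matrix. (Hiding the eigenvectors in this way is a standard device, in the spirit of [7].) Every rotation gives an admissible system, and the distance is unchanged. Averaged over the rotation, the error of any estimator is at least that of $E[\theta(N)\mid X]$.

Let $S_X$ be the reflection that fixes the span of $X$ and reverses its orthogonal complement. The pairs $(X,\theta(N))$ and $(X,S_X\theta(N))$ have orthogonally invariant distributions and the same Gram matrix. Hence they have the same distribution. It follows that $E[\theta(N)\mid X]$ is fixed by $S_X$, so it lies in the span. The claim now follows from (24).

*Step 2: the scalar problem.* Take weights that attain (23) within a factor $1+o(1)$. By Step 1 and the upper bound, the bracket in (23) is $O(P_N)$, and hence $O(N)$. By (22), $F$ is then bounded on $Z$ by a power of $N$. The same is true on the unit disc, since

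$$F(z)=F(z_{\lambda_0})+(z-z_{\lambda_0})H_{\lambda_0}(z)/\mu,\qquad|H_{\lambda_0}(z)|^2\le NJ(\lambda_0,c)$$

Write $u_j=u_j(\lambda_0)$. Lemma 3 gives

$$\sum_ju_j\chi_j\to0\qquad\text{for every }s\in(\eta,1) \tag{25}$$

Suppose that $\Gamma=\infty$. We have $\sum_j\chi_j^2\le\sum_j\chi_j\sim(1-s)N$. By (25) and the Cauchy–Schwarz inequality,

$$\sum_j|1-u_j|^2\ge\frac{|\sum_j(1-u_j)\chi_j|^2}{\sum_j\chi_j^2}\ge(1-s-o(1))N$$

Letting $s\downarrow\eta$ gives $J(\lambda_0,c)\ge(1-o(1))P_N$.

Suppose that $\Gamma<\infty$, so that $NJ(\lambda_0,c)$ is bounded. Let $u^{(N)}$ be the piecewise linear function with value $u_j$ at $(j-1)/N$, for $j=1,\dots,N+1$. Since $|u_j-u_{j+1}|=\ell|h_j(\lambda_0)|$,

$$NJ(\lambda_0,c)=N|1-u_1|^2+\ell^{-2}\int_0^1\big|(u^{(N)})'\big|^2ds+(N\gamma)^2\,\frac1N\sum_{j=1}^N|1-u_j|^2$$

The functions $u^{(N)}$ are thus bounded in the Sobolev space $H^1[0,1]$. Every subsequence has a further subsequence that converges, uniformly and weakly in $H^1$, to some $u$ with $u(0)=1$. By (25), $\int_s^1u=0$ for every $s>\eta$, so $u$ vanishes on $[\eta,1]$. Lower semicontinuity and (21) give, along that subsequence,

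$$\liminf NJ(\lambda_0,c)\ge\mathcal I(u)\ge\lim NP_N$$

In both cases $\rho_N\ge(1-o(1))P_N$, which completes the proof. ∎

## 6 Conclusions

We asked whether a second round of averaging needs a convergent first round. For linear recursions with additive noise and $\eta>0$, it does not. The link to least squares found in [4] survives exponential divergence, but the estimate obtained at time $N$ is essentially the one least squares would have produced at time $\eta N$.

For a constant parameter the price is a factor $1/\eta$ in variance, which is moderate even far beyond the stability limit. For tracking it is severe. When $0<\eta<1$ and the drift variance is fixed, the worst-case error grows as $(1-\eta)N\gamma^2$, however the iterates are processed.

The constructions cancel exponentially large terms, so the numerical precision must grow with $N$. The assumption of additive noise is also essential. To see this, take the scalar case with a constant $\theta\ne0$ and uncorrelated noise of variance $v_k$ at time $k$. The identity $F(z_\lambda)+\lambda\sum_kh_k=1$ shows that the mean square error of (3) is at least $(\theta^{-2}+\lambda^2\sum_k1/v_k)^{-1}$. If $v_k$ grows geometrically, as it does for a divergent fixed step LMS algorithm with random regressors, this bound stays away from zero.

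## References

[1] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, pages 317–366. North-Holland, 2001.

[2] A. Défossez and F. Bach. Constant step size least-mean-square: Bias-variance trade-offs and optimal sampling distributions. arXiv:1412.0156, 2014.

[3] M. Eiermann, W. Niethammer, and R. S. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numerische Mathematik*, 47:505–533, 1985.

[4] L. Ljung. Recursive least squares and accelerated convergence in stochastic approximation schemes. Technical Report 2291, Department of Electrical Engineering, Linköping University, 2000.

[5] W. Mou, C. J. Li, M. J. Wainwright, P. L. Bartlett, and M. I. Jordan. On linear stochastic approximation: Fine-grained Polyak–Ruppert and non-asymptotic concentration. arXiv:2004.04719, 2020.

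[6] B. Nagy and V. Totik. Sharpening of Hilbert's lemniscate theorem. *Journal d'Analyse Mathématique*, 96:191–223, 2005.

[7] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[8] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30:838–855, 1992.

[9] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[10] D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical Report 781, Cornell University, 1988.

[11] D. Scieur, A. d'Aspremont, and F. Bach. Nonlinear acceleration of stochastic algorithms. arXiv:1706.07270, 2017.

[12] O. Toker, J. Chen, and L. Qiu. Tracking performance limitations in LTI multivariable discrete-time systems. *IEEE Trans. Circuits and Systems I*, 49:657–670, 2002.

[13] V. Totik. Christoffel functions on curves and domains. *Trans. Amer. Math. Soc.*, 362:2053–2087, 2010.

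[14] M. Wang and D. P. Bertsekas. Stabilization of stochastic iterative methods for singular and nearly singular linear systems. Report LIDS-P-2878, MIT, 2011, revised 2012.
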